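# One-Shot Federated Clustering Has Approximation Threshold 3

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot federated clustering (FC), each client splits its data into local clusters, and a server merges these into $K$ global clusters. Pan et al. (2023) built an exact unlearning method on this design, proved an $O(\log^2K)$ approximation for its federated $K$-means objective, and described that factor as order-optimal for one-shot FC. We show that the true limit is $3$. With $K$ local clusters per client, no protocol has ratio below $3-2/(2K-1)$, even on the real line and with unlimited computation and communication. A new randomized client procedure matches the limit $3$, and in fixed dimension it admits exact unlearning. Exact local $K$-means is suboptimal, since its ratio tends to $5$, and every deterministic protocol has ratio at least $11/3$. We also determine when additional local clusters help: with $m\ge K$ of them, the optimal ratio tends to $3$ if and only if $m=K^{1+o(1)}$.

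## 1 Introduction

Hospitals and other data holders often need a joint clustering of records that they cannot pool. One-shot FC (Dennis et al., 2021) provides one in a single round. Each client clusters its own records, and the server groups the local clusters, so that every record inherits the global label of its local cluster. The design also suits *machine unlearning* (Ginart et al., 2019), because a removal at one client leaves the clusters of all other clients valid.

Pan et al. (2023) turned this design into a secure FC system with exact unlearning. Their objective $\phi_f$ charges each point its squared distance to the global centroid that its local cluster was given. They bound $\phi_f$ by $O(\log^2K)$ times the centralized optimum, plus a quantization term. After their Theorem 4.1, they argue that this order is optimal because each of the two clustering stages loses $\log K$.

Those logarithms come from $K$-means++. With constant-factor solvers, the classical divide-and-conquer argument already gives a constant, and with exact solvers it gives $5$. A different loss cannot be removed by better solvers: a client must decide which of its points stay together before it knows anything about the other clients. We determine this loss.

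We prove four results. **1)** Every one-shot protocol with $K$ local clusters has ratio at least $3-2/(2K-1)$, and every deterministic one has ratio at least $11/3$. **2)** A client procedure that reruns a $K$-means solver on perturbed data has ratio $3+\varepsilon$. Its message still consists of $K$ centroids and $K$ counts. **3)** In fixed dimension, this ratio is compatible with exact unlearning, where a random removal requires only expected time $K^2\operatorname{polylog}n$ and solver calls on small summaries. **4)** The threshold stays at $3$ with $K^{1+o(1)}$ local clusters and drops by a constant with $K^{1+\eta}$, for every $\eta>0$.

## 2 Related Works

**Federated clustering.** Two-stage clustering was analyzed by Guha et al. (2003) and, for $K$-means, by Ailon et al. (2009). Induced global clusters appear in Dennis et al. (2021), under separation assumptions. Reddy et al. (2026) extend the system of Pan et al. to socially fair clustering, again with an $O(\log^2K)$ guarantee. Their lower bounds concern specific client summaries. We know of no earlier lower bound on $\phi_f$ that covers all protocols, and of no worst-case guarantee below $5$ with $K$ local clusters.

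**Coresets.** If local clusters may be broken up after the global centroids are known, the objective becomes ordinary $K$-means. Coresets of size $\operatorname{poly}(K/\varepsilon)$ then give ratio $1+\varepsilon$ (Feldman et al., 2013), and the question becomes one of communication (Cohen-Addad et al., 2026). Our lower bounds do not apply to that setting. Closer to ours are summaries that map each point to a representative (Bateni et al., 2014). Barger and Feldman (2016) show that a partition into $K^{O(1/\varepsilon^2)}$ cells loses a factor of only $1+\varepsilon$. This beats $3$ once the exponent is a large enough constant. We show that every exponent above $1$ suffices.

**Hierarchical clustering.** The price of hierarchy (Arutyunova and Röglin, 2022) also measures the cost of forcing one clustering to refine another. There, all levels are chosen with full knowledge of the data.

## 3 Preliminaries

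Throughout, $K\ge2$. A dataset $\mathcal X$ consists of $n$ points of $\mathbb R^d$, which form the rows of a matrix $X$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. A *query* is a nonempty set $\mathbf C$ of at most $K$ points, and its cost is $\phi_c(\mathcal X;\mathbf C)=\sum_x d^2(x,\mathbf C)$. We write $\Phi_m(\mathcal X)$ for the optimal cost with $m$ centroids, and $\phi_c^*=\Phi_K$. The data is divided among $L$ clients.

**Definition 3.1.** In a *one-shot protocol with budget $m$*, each client partitions its data into at most $m$ local clusters. The partition may depend on the client's own data, on $(K,m,L,n,d)$, and on private or shared randomness. The server chooses at most $K$ centroids and attaches each local cluster to one of them. The cost $\phi_f$ is the sum of squared distances from the points to their attached centroids. The protocol has *ratio* $\alpha$ if $\mathbb E\phi_f\le\alpha\,\phi_c^*(\mathcal X)$ on every input. Let $\alpha(K,m)$ be the infimum of achievable ratios.

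We place no limit on computation, and in the lower bounds the server may read all the data. The protocol of Pan et al. has budget $K$.

**Cost of a partition.** For a partition $\mathcal P$ of one client's data, define
$$\psi(\mathcal P;\mathbf C)=\sum_{A\in\mathcal P}\ \min_{c\in\mathbf C}\ \sum_{x\in A}\|x-c\|^2 .$$
Let $\mu_A$ be the mean of cell $A$. Let $F$ have rows $x-\mu_A$, where $x\in A$. Let $E$ have rows $x-c(x)$, where $c(x)$ is a nearest point of $\mathbf C$, so that $\|E\|^2=\phi_c(\mathcal X;\mathbf C)$. The rows of $E-F$ are $\mu_A-c(x)$, and therefore
$$\psi(\mathcal P;\mathbf C)=\|F\|^2+\sum_{A}|A|\,d^2(\mu_A,\mathbf C)\le\|F\|^2+\|E-F\|^2. \tag{1}$$
If $\mathcal P$ is an optimal $K$-means partition, then $\|F\|\le\|E\|$, and (1) gives the factor $5$.

The next lemma reduces FC to a question about a single client. All proofs are in the appendices.

**Lemma 3.2.**

(a) Suppose every dataset has a random partition with at most $m$ cells such that $\mathbb E\psi(\mathcal P;\mathbf C)\le\alpha\,\phi_c(\mathcal X;\mathbf C)$ for all queries. If the server runs a $\rho$-approximate $K$-means solver on the cell means, weighted by cell size, the protocol has ratio $\rho\alpha$.

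(b) Suppose the queries $\mathbf C_1,\dots,\mathbf C_q$ all have cost $\phi>0$ on some dataset, and every partition of it with at most $m$ cells satisfies $\frac1q\sum_j\psi(\mathcal P;\mathbf C_j)\ge\alpha\phi$. Then no protocol with budget $m$ has ratio below $\alpha$, even for $L=2$. For deterministic protocols, the average over $j$ may be replaced by the maximum.

**Exact unlearning.** An update is *exact* if its output has the same distribution as the output of training from scratch on the remaining data.

## 4 Lower Bounds for One-Shot Federated Clustering

The hard client holds equally spaced points on a line. Neighbors can be paired in two ways, and the other clients determine which pairing is correct. A wrong pair costs five times as much as a correct one, so guessing costs a factor of $3$ on average. No other partition does better.

**Theorem 4.1.** Consider protocols with budget $K$. The following bounds hold already for $d=1$ and $L=2$.

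(a) Every protocol has ratio at least $3-\frac{2}{2K-1}$.

(b) Every deterministic protocol has ratio at least $\frac{11}{3}$.

(c) If clients use optimal local $K$-means partitions, the ratio is at least $\frac{5K}{K+4}$.

## 5 Optimal Federated Clustering via Residual Feedback

Theorem 4.1 shows that a client must randomize among good partitions whose errors point in different directions. Algorithm 1 finds them by pushing each point away from its recent centroids and clustering again. It uses a *$\rho$-solver*, which partitions a weighted point set into at most $K$ cells at cost at most $\rho$ times the optimum.

**Algorithm 1: Client Clustering via Residual Feedback**

1. **input:** Data matrix $X$, a $\rho$-solver, an integer $T\ge16$.
2. Set $\tau=T^{-1/2}$ and $H_1=0$.
3. For $t=1,\dots,T$:
   - Run the solver on the rows of $X+H_t/(2\rho)$ to obtain a partition $\mathcal P_t$.
   - Let $P_t$ be the orthogonal projection that averages rows within the cells of $\mathcal P_t$.
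   - Set $F_t=(I-P_t)X$ and $H_{t+1}=(1-\tau)H_t+\tau F_t$.
4. **return** $\mathcal P_t$ for a uniformly random $t\in[T]$, with the sizes of its cells and their means in the original data.

### 5.1 Performance Analysis

**Theorem 5.1.** For every query $\mathbf C$, the output $\mathcal P$ of Algorithm 1 satisfies
$$\mathbb E\,\psi(\mathcal P;\mathbf C)\le(1+2\rho)\Big(1+\frac5{\sqrt T}\Big)\phi_c(\mathcal X;\mathbf C).$$
Consequently,
$$3-\frac2{2K-1}\le\alpha(K,K)\le3 .$$

The update of $H_t$ is a step in the style of Frank and Wolfe (1956). The proof uses the potential argument of online gradient descent (Zinkevich, 2003).

### 5.2 Complexity Analysis

For accuracy $\varepsilon$, a client makes $O(\varepsilon^{-2})$ solver calls, with $O(nd)$ further work per call. In fixed dimension, polynomial-time $(1+\varepsilon)$-solvers exist (Friggstad et al., 2016; Cohen-Addad et al., 2016), so ratio $3+O(\varepsilon)$ is achievable in polynomial time.

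The messages have the format used by Pan et al., so their quantization and secure aggregation apply unchanged. Rounding the means to a grid of step $\gamma$ changes the square root of the cost of any assignment by at most $\gamma\sqrt{nd}/2$. This adds a factor $1+\varepsilon$ and a term $O(\rho nd\gamma^2/\varepsilon)$ to the guarantee.

### 5.3 Unlearning Federated Clusters

Removing a whole client requires no reclustering at other clients. To remove single points cheaply, we run Algorithm 1 on top of an oversampled $K$-means++ seeding, as used by Ackermann et al. (2012). The seeds are maintained by Algorithm 3 of Pan et al.

**Corollary 5.2.** Fix $d$ and $\varepsilon\in(0,1)$, and let $n\ge K$ be a fixed public bound on the number of points. Given a $(1+\varepsilon)$-solver, there is a protocol with budget $K$ and ratio $3+O(\varepsilon)$ that supports exact unlearning, with the following costs for $s=O_{d,\varepsilon}(K\log^{1+d/2}n)$. To remove a uniformly random point, its client spends expected time $O_{d,\varepsilon}(s^2)$ and makes $O(\varepsilon^{-2})$ solver calls on at most $s$ weighted points. The server makes one call on at most $KL$ weighted points.

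## 6 Federated Clustering with More Local Clusters

The example of Section 4 disappears with budget $2K$. In high dimension, much larger budgets still do not help.

**Theorem 6.1.** Let $r\ge2$ be an integer and $\Delta=\lfloor K^{1/(r-1)}\rfloor$. Then
$$\alpha(K,m)\ge1+2\Big(1-\frac1r\Big)\Big(1-\frac m{\Delta^r}\Big).$$

As this bound approaches $3$, the budget it tolerates shrinks to $K^{1+o(1)}$. The next theorem shows that every construction has this limitation.

**Theorem 6.2.** There is an absolute constant $c>0$ such that, for every $\eta\in(0,1)$ and all sufficiently large $K$,
$$3-2\eta-o(1)\le\alpha\big(K,\lceil K^{1+\eta}\rceil\big)\le3-c\,\eta^8 .$$
Hence, for budgets $m_K\ge K$, we have $\alpha(K,m_K)\to3$ if and only if $\log m_K/\log K\to1$.

For the upper bound, suppose that some distribution of queries forces a ratio near $3$. Consider the walk that repeatedly draws a query and jumps to a random point of its current Voronoi cell. This walk must be nearly a martingale, so each step is correlated with the endpoint. The final cell carries at most $\ln K$ nats of information, so most steps reveal little about it. At such a step, $K^\eta$ sampled endpoints per cell supply directions that lower the clustering cost, which contradicts the hardness of the queries.

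Splitting information along a walk is the entropy method of Kaimanovich and Vershik (1983) and Benjamini et al. (2015). The sampling step is a random-codebook argument, as in Harsha et al. (2010).

**Remark.** Two quantitative gaps remain. The deterministic threshold lies in $[11/3,5]$. The gain from budget $K^{1+\eta}$ lies between order $\eta^8$ and order $\eta$.

## A Proof of Lemma 3.2

(a) The server attaches each cell to the centroid nearest to its mean. By the identity in (1), $\sum_l\psi(\mathcal P^{(l)};\mathbf C)$ equals the server's weighted $K$-means cost plus a nonnegative term independent of $\mathbf C$. Hence $\phi_f\le\rho\sum_l\psi(\mathcal P^{(l)};\mathbf C^*)$, where $\mathbf C^*$ is a centralized optimum. Taking expectations gives the claim.

(b) Call the dataset $\mathcal X_0$. Pad each query to exactly $K$ points, placed far enough away that $\phi$ and all values of $\psi$ are unchanged. Let $\xi>0$ be less than a quarter of the smallest distance within any query, and let $W\ge1/\xi$ be an integer.

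In instance $j$, client 1 holds $\mathcal X_0$. For each $c\in\mathbf C_j$, client 2 holds $W$ new distinct points within distance $1/W$ of $c$. The centralized optimum is at most $\phi+K/W$.

If some $c\in\mathbf C_j$ has no server centroid within distance $2\xi$, then $\phi_f\ge W\xi^2$. Otherwise, each of the $K$ disjoint balls of radius $2\xi$ around $\mathbf C_j$ contains a server centroid, so all server centroids lie in these balls. Writing $\mathcal P$ for the partition of client 1, the triangle inequality gives
$$\phi_f\ge\Big(\sqrt{\psi(\mathcal P;\mathbf C_j)}-2\xi\sqrt{|\mathcal X_0|}\Big)_+^2. \tag{2}$$
There are finitely many pairs $(\mathcal P,j)$, so for large $W$, (2) holds in both cases.

The law of $\mathcal P$ is the same in all $q$ instances. Average (2) over $j$, or maximize over $j$ if $\mathcal P$ is deterministic. Letting $W\to\infty$ and then $\xi\to0$ completes the proof. ∎

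## B Proof of Theorem 4.1

Let
$$\mathbf C_1=\{2i-\tfrac32:i\in[K]\},\qquad \mathbf C_2=\{2i-\tfrac12:i\in[K]\}.$$
The *scatter* of a cell $A$ is $\sum_{x\in A}(x-\mu_A)^2$. For $s$ distinct integers it equals $\frac1s\sum_{i<j}(x_i-x_j)^2\ge s(s^2-1)/12$, with equality only if they are consecutive.

(a) Take $\mathcal X_0=\{1,\dots,2K-1\}$. Both queries have cost $(2K-1)/4$. Points of different queries are at least $1$ apart, so every real $\mu$ satisfies
$$\tfrac12\big(d^2(\mu,\mathbf C_1)+d^2(\mu,\mathbf C_2)\big)\ge\tfrac14.$$
We claim that a cell of size $s$ contributes at least $\frac54s-1$ to $\frac12(\psi(\mathcal P;\mathbf C_1)+\psi(\mathcal P;\mathbf C_2))$.

- If $s=1$ or $s\ge3$, the scatter is at least $s-1$, and the mean contributes at least $s/4$.
- A nonadjacent pair has scatter at least $2$.
- An adjacent pair has scatter $\frac12$. Its mean belongs to one query and is at distance at least $1$ from the other, so the pair contributes at least $\frac32$.

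Summing over at most $K$ cells gives at least $\frac54(2K-1)-K=(6K-5)/4$. Lemma 3.2(b) yields the ratio $(6K-5)/(2K-1)=3-2/(2K-1)$.

(b) Let $D=\{10i:1\le i\le K-2\}$ and $\mathcal X_0=\{1,2,3\}\cup D$. The queries $\{\frac12,\frac52\}\cup D$ and $\{\frac32,\frac72\}\cup D$ both have cost $\frac34$. Since $|\mathcal X_0|=K+1$, two points share a cell.

If one of the two lies in $D$, the scatter is at least $49/2$. If they are $\{1,2\}$ or $\{1,3\}$, then under the first query they pay at least $\frac14+\frac94$ together, and the remaining point of $\{1,2,3\}$ pays at least $\frac14$. The same holds for $\{2,3\}$ under the second query. So some query has $\psi\ge\frac{11}4$, and Lemma 3.2(b) applies.

(c) Take $\mathcal X_0=\{1,\dots,2K\}$. For positive integers, $s(s^2-1)/12\ge s-\frac32$, with equality only at $s=2$. The unique optimal partition therefore consists of the pairs $\{2i-1,2i\}$. Each pair has its mean at distance $1$ from $\mathbf C_1$, so $\psi(\mathcal P;\mathbf C_1)=5K/2$. On the other hand,
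$$\phi_c(\mathcal X_0;\mathbf C_1)=\frac{2K-1}4+\frac94=\frac{K+4}2.$$
Apply (2) with this single query. ∎

## C Proof of Theorem 5.1

Fix a query with residual matrix $E$. The matrix $X-E$ has at most $K$ distinct rows, so it defines a feasible clustering of $X+H_t/(2\rho)$. The solver therefore guarantees
$$\Big\|(I-P_t)\Big(X+\frac{H_t}{2\rho}\Big)\Big\|^2\le\rho\,\Big\|E+\frac{H_t}{2\rho}\Big\|^2 .$$
Since $I-P_t$ is an orthogonal projection, the left side is at least $\|F_t\|^2+\langle F_t,H_t\rangle/\rho$. Expanding the right side and rearranging gives
$$\|F_t\|^2-\langle F_t,E\rangle\le\rho\|E\|^2+\frac1\rho\Big(\langle H_t-F_t,\ \rho E+H_t\rangle-\frac34\|H_t\|^2\Big). \tag{3}$$

Let $U_t=\|\rho E+H_t\|^2$, so that $U_1=\rho^2\|E\|^2$. From $H_{t+1}=H_t-\tau(H_t-F_t)$ we obtain
$$\langle H_t-F_t,\ \rho E+H_t\rangle=\frac{U_t-U_{t+1}}{2\tau}+\frac\tau2\|H_t-F_t\|^2\le\frac{U_t-U_{t+1}}{2\tau}+\tau\|H_t\|^2+\tau\|F_t\|^2 .$$
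Substitute this into (3). Because $\tau\le\frac14$, the coefficient of $\|H_t\|^2$ is negative and that term can be dropped. Averaging over $t$, and using $1/(\tau T)=\tau$ and $\rho\ge1$,
$$\frac1T\sum_t\big(\|F_t\|^2-\langle F_t,E\rangle\big)\le\rho\Big(1+\frac\tau2\Big)\|E\|^2+\frac\tau T\sum_t\|F_t\|^2. \tag{4}$$

Put $\Psi=\frac1T\sum_t(\|F_t\|^2+\|E-F_t\|^2)$. By (1), $\mathbb E\psi\le\Psi$. Moreover, $\Psi$ equals $\|E\|^2$ plus twice the left side of (4), and $\frac1T\sum_t\|F_t\|^2\le\Psi$. Hence
$$\Psi\le\frac{1+2\rho+\rho\tau}{1-2\tau}\|E\|^2\le(1+2\rho)\Big(1+\frac\tau2\Big)(1+4\tau)\|E\|^2\le(1+2\rho)(1+5\tau)\|E\|^2 .$$

Taking $\rho=1$ and $T\to\infty$ in Lemma 3.2(a) gives $\alpha(K,K)\le3$. The lower bound is Theorem 4.1(a). ∎

## D Proof of Corollary 5.2

**Protocol.** A client with $n_l\le n$ points draws $s$ seeds by $K$-means++, stopping early if the cost reaches zero. It stores the count and sum of each Voronoi cell of the seeds, breaking ties by a fixed rule. Let $X'$ be obtained by replacing each point with the mean of its cell. The client runs Algorithm 1 on $X'$ with $T=\lceil16/\varepsilon^2\rceil$, treating each cell as one weighted point.

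**Approximation.** We use the exponential nets of Har-Peled and Mazumdar (2004). Let $R^2=\Phi_K/n_l$ and $\xi\in(0,1]$. Around each optimal centroid, and for $0\le j\le\lceil\log_2n\rceil$, take a $\xi2^jR$-net of the ball of radius $2^jR$ with at most $(3/\xi)^d$ points.

A point at distance $u$ from its centroid has $u\le\sqrt{n_l}\,R$, so it lies within $\xi\max\{R,2u\}$ of a net point. Thus
$$\Phi_s\le5\xi^2\Phi_K\qquad\text{for } s=K(\lceil\log_2n\rceil+1)\lceil3/\xi\rceil^d.$$

Seeding with $s$ centroids has expected cost at most $8(\ln s+2)\Phi_s$ (Arthur and Vassilvitskii, 2007). Choose $\xi^{-2}$ to be a large enough multiple of $\log n$, depending on $d$ and $\varepsilon$. Then $s$ has the stated size and $\mathbb E\|X-X'\|^2\le\varepsilon^2\Phi_K$.

The final partition is a union of seed cells, so its cost on $X$ is $\|X-X'\|^2$ plus its cost on $X'$. Also, $\sqrt{\phi_c(X';\mathbf C)}\le\sqrt{\phi_c(X;\mathbf C)}+\|X-X'\|$. Theorem 5.1 now gives
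$$\mathbb E\psi\le\big(\varepsilon^2+(3+O(\varepsilon))(1+\varepsilon)^2\big)\,\phi_c(X;\mathbf C),$$
and Lemma 3.2(a) gives the ratio.

**Removal.** If the removed point is not a seed, subtract it from its cell. Otherwise, keep the seeds drawn before it, continue seeding on the remaining data, and rebuild the cells. The resulting seeds are distributed as a fresh seeding of the remaining data (Pan et al., Lemma 5.1). Indeed, each draw is correctly distributed conditioned on missing the removed point, and is redrawn correctly otherwise.

All later steps are rerun with fresh randomness, so the update is exact. A random point is a seed with probability at most $s/n_l$, and rebuilding takes time $O(n_lsd)$. The expected time outside the solver calls is $O(s^2d+Tsd)$. ∎

## E Proof of Theorem 6.1

Take orthonormal vectors $u_{t,i}$ for $t\in[r]$ and $i\in[\Delta]$. The client holds the $n_0=\Delta^r$ points $x_z=\sum_tu_{t,z_t}$, indexed by words $z\in[\Delta]^r$. For $j\in[r]$, the query $\mathbf C_j$ consists of the $\Delta^{r-1}\le K$ points $c_{j,y}=\sum_{t\ne j}u_{t,y_t}$. Then
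$$\|x_z-c_{j,y}\|^2=1+2\,\big|\{t\ne j:z_t\ne y_t\}\big| ,$$
so every query has cost $n_0$.

For a cell $A$, let $y^A$ be a word whose $t$-th symbol is a most frequent $t$-th symbol in $A$. The point $c_{j,y^A}$ is a best choice for $A$ in $\mathbf C_j$, for every $j$ at once. Writing $d_H$ for Hamming distance,
$$\frac1r\sum_j\psi(\mathcal P;\mathbf C_j)=n_0+2\Big(1-\frac1r\Big)\sum_A\sum_{z\in A}d_H(z,y^A).$$
At most one word in each cell has distance zero, so the double sum is at least $n_0-m$. Apply Lemma 3.2(b). ∎

## F Proof of Theorem 6.2

Let $m=\lceil K^{1+\eta}\rceil$. For the lower bound, take $r=\lceil1/\eta\rceil$ in Theorem 6.1. Then $r/(r-1)>1+\eta$, so $m/\Delta^r\to0$, and $3-2/r\ge3-2\eta$.

The last sentence of the theorem follows from the two bounds, because $\alpha(K,m)$ is nonincreasing in $m$ and $\alpha(K,K)\le3$.

For the upper bound, set
$$J=\lceil3200/\eta^2\rceil,\qquad\delta=10^{-5}J^{-2},\qquad N=\lfloor m/K\rfloor-1 .$$
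Take $K$ large enough that $N\ge2$ and
$$\frac{\ln K+\sqrt2\,(J+1)}{\ln N}\le\frac2\eta. \tag{5}$$
We prove $\alpha(K,m)\le3-\delta^2$, which suffices because $\delta^2=\Omega(\eta^8)$.

**Step 0: Reduction to a random query.** Fix a dataset $x_1,\dots,x_n$. It is enough to show that for every finitely supported distribution $\pi$ on queries, some partition with at most $m$ cells satisfies $\mathbb E_\pi\psi\le(3-\delta^2)\mathbb E_\pi\phi_c$.

Indeed, the minimax theorem then gives, for each finite set of queries, a random partition that works for all of them. Distributions on partitions form a compact simplex, and each query imposes a closed condition. So one distribution works for all queries, and Lemma 3.2(a) applies.

If $\mathbb E_\pi\phi_c=0$, group identical points. Otherwise, divide $\psi$, $\phi_c$ and $\Phi_m$ by $n$, and rescale space so that $\mathbb E_\pi\phi_c=1$. Suppose, for a contradiction, that
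$$\mathbb E_\pi\psi(\mathcal P;\mathbf C)>3-\delta^2\quad\text{for every partition with at most $m$ cells.} \tag{6}$$

Below, $\mathbf C$ and $\mathbf C'$ are independent draws from $\pi$. Functions of an index $z\in[n]$ are evaluated at an independent uniform index unless stated otherwise. We write $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$.

**Step 1: Residuals average out, and $m$ centroids barely help.** Fix a Voronoi partition for each query. Let $e_{\mathbf C}(z)$ be $x_z$ minus its assigned point of $\mathbf C$. Let $f_{\mathbf C}(z)$ be $x_z$ minus the mean of its Voronoi cell, and let $g_{\mathbf C}=e_{\mathbf C}-f_{\mathbf C}$. Write $\bar e,\bar f,\bar g$ for their averages over $\pi$.

On each cell, $g_{\mathbf C}$ is constant and $f_{\mathbf C}$ sums to zero. Hence $a=\|f_{\mathbf C}\|_2^2$ and $b=\|g_{\mathbf C}\|_2^2$ satisfy $a+b=1$. Apply (1) and (6) to the Voronoi partition of $\mathbf C'$, and average:
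$$3-\delta^2<1+2a-2\,\mathbb E\langle\bar f,\bar f+\bar g\rangle\le3-b-\|\bar f\|_2^2 .$$
The last step uses $-2\mathbb E\langle\bar f,\bar g\rangle\le\|\bar f\|_2^2+b$. Therefore
$$b+\|\bar f\|_2^2\le\delta^2,\qquad\|\bar e\|_2\le\sqrt2\,\delta. \tag{7}$$

Next apply (1) and (6) to an optimal $m$-means partition. Since $\Phi_m\le1$, we get $3-\delta^2<1+2\Phi_m+2\sqrt2\,\delta$, and so
$$\Phi_m\ge1-2\delta. \tag{8}$$
The remaining steps construct $m$ centroids that violate (8).

**Step 2: Residual lengths are nearly constant on cells.** Let $w(z)=\mathbb E_{\mathbf C}\|f_{\mathbf C}(z)\|^2$, so that $\mathbb Ew=a\le1$. The cell means of $\mathbf C$ and $\mathbf C'$ together form at most $2K\le m$ centroids. By (8),
$$\mathbb E\min\{\|f_{\mathbf C}\|^2,\|f_{\mathbf C'}\|^2\}\ge1-2\delta.$$
The identity $|p-q|=p+q-2\min\{p,q\}$ and Jensen's inequality give
$$\mathbb E\big|\|f_{\mathbf C}\|^2-w\big|\le4\delta. \tag{9}$$

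Define $u_{\mathbf C'}(z)=\mathbb E_{\mathbf C}\|e_{\mathbf C}(z)-f_{\mathbf C'}(z)\|^2$. Let $v_{\mathbf C'}(z)$ be the minimum of $u_{\mathbf C'}$ over the $\mathbf C'$-cell $A$ containing $z$. For every $y\in A$ we have $\mathbb E_{\mathbf C}\,d^2(\mu_A,\mathbf C)\le u_{\mathbf C'}(y)$. The identity in (1) and assumption (6) thus give $a+\mathbb Ev_{\mathbf C'}>3-\delta^2$, so $\mathbb Ev_{\mathbf C'}\ge2-\delta$.

On the other hand,
$$u_{\mathbf C'}-2w=\mathbb E_{\mathbf C}\langle g_{\mathbf C},e_{\mathbf C}+f_{\mathbf C}\rangle+\big(\|f_{\mathbf C'}\|^2-w\big)-2\langle\bar e,f_{\mathbf C'}\rangle .$$
By (7) and (9), the three terms have expected absolute value at most $2\delta$, $4\delta$ and $3\delta$. Hence $\mathbb E|u_{\mathbf C'}-2w|\le9\delta$ and $\mathbb Eu_{\mathbf C'}\le2+9\delta$. The nonnegative variable $u_{\mathbf C'}-v_{\mathbf C'}$ then has mean at most $10\delta$, and so
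$$\mathbb E|2w-v_{\mathbf C'}|\le19\delta. \tag{10}$$

**Step 3: The walk.** Draw independent queries $\mathcal Q=(\mathbf C_1,\dots,\mathbf C_{J+1})$ from $\pi$, and an independent uniform index $Z_0$. For $i\le J+1$, let $A_i$ be the $\mathbf C_i$-cell containing $Z_{i-1}$, and let $M_i$ be its mean. For $i\le J$, draw $Z_i$ uniformly from $A_i$. Given $\mathcal Q$, each $Z_i$ is uniform on $[n]$. For $i\in[J]$, set
$$D_i=f_{\mathbf C_i}(Z_i)=x_{Z_i}-M_i,\qquad V_i=M_{J+1}-M_i .$$

Since $v_{\mathbf C_i}(Z_{i-1})=v_{\mathbf C_i}(Z_i)$, (10) gives $\mathbb E|w(Z_i)-w(Z_{i-1})|\le19\delta$. Together with (9),
$$\mathbb E\big|\|D_i\|^2-w(Z_0)\big|\le23J\delta. \tag{11}$$

Let $D_k'=\bar f(Z_k)-f_{\mathbf C_{k+1}}(Z_k)$. Since $M_{k+1}-M_k=f_{\mathbf C_k}(Z_k)-f_{\mathbf C_{k+1}}(Z_k)$,
$$V_i=\sum_{k=i}^J(D_k+D_k')-\sum_{k=i}^J\bar f(Z_k).$$
Reveal the variables in the order $Z_0,\mathbf C_1,Z_1,\mathbf C_2,\dots$. Then $D_1,D_1',\dots,D_J,D_J'$ are martingale differences, each with second moment at most $1$. By (7), $\big\|\sum_k\|\bar f(Z_k)\|\big\|_2\le J\delta$.

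Let $G=\max_i\|V_i\|$. A tail sum of the martingale is its total minus a partial sum. Doob's $L^2$ inequality and the orthogonality of martingale differences therefore give
$$\|G\|_2\le3\sqrt{2J}+J\delta\le5\sqrt J,\qquad\mathbb E\langle D_i,V_i\rangle\ge a-J\delta\ge\tfrac34. \tag{12}$$

**Step 4: Few steps reveal much about the endpoint.** Let $Y=A_{J+1}$, which takes at most $K$ values given $\mathcal Q$. Let $p_i$ be the conditional law of $Y$ given $\mathcal Q,Z_0,\dots,Z_i$. Then:

- $p_i$ depends only on $(\mathcal Q,Z_i)$;
- for $i\in[J]$, $p_{i-1}$ depends only on $(\mathcal Q,A_i)$;
- $p_J(Y)=1$.

Put $\ell_i=\ln(p_i(Y)/p_{i-1}(Y))$. Call step $i$ *bad* if $\ell_i>\ln N$ and *good* otherwise, and let $B$ count the bad steps. The $\ell_i$ sum to $\ln(1/p_0(Y))$, so
$$B\ln N\le\ln\frac1{p_0(Y)}+\sum_{i=1}^J(-\ell_i)_+ .$$

Condition on $(\mathcal Q,Z_0)$ and let $t\ge0$. The event $\ln(1/p_0(Y))>\ln K+t$ has probability at most $e^{-t}$. So does the event $-\ell_i>t$, because the values $y$ with $p_i(y)<e^{-t}p_{i-1}(y)$ have total $p_i$-mass at most $e^{-t}$. A nonnegative variable with this tail has $L^2$ norm at most $\sqrt2$. Minkowski's inequality and (5) give
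$$\mathbb E[B^2\mid\mathcal Q,Z_0]\le4/\eta^2.$$

Let $\Lambda=\sum_{i\text{ bad}}\|D_i\|$. By Cauchy–Schwarz and $B\le J$,
$$\Lambda^2\le B\sum_{i\text{ bad}}\|D_i\|^2\le B^2w(Z_0)+J\sum_{i=1}^J\big|\|D_i\|^2-w(Z_0)\big| .$$
With (11), this gives $\mathbb E\Lambda^2\le4/\eta^2+23J^3\delta\le J/400$.

By (12), bad steps contribute at most $\mathbb E[G\Lambda]\le J/4$ to $\sum_i\mathbb E\langle D_i,V_i\rangle$, and this sum is at least $3J/4$. We can therefore fix an index $i$ with
$$\mathbb E\big[\langle D_i,V_i\rangle\,\mathbf 1_{i\text{ good}}\big]\ge\tfrac12. \tag{13}$$

**Step 5: A better set of centroids.** Let $\theta=1/(50J)$ and
$$\Gamma=\big(\|D_i\|^2-\|D_i-\theta V_i\|^2\big)_+ .$$
This is what the point $x_{Z_i}$ saves if it may use the centroid $M_i+\theta V_i$ in addition to $M_i$. Both $\Gamma$ and the goodness of step $i$ are functions of $(\mathcal Q,Z_i,Y)$. By (12) and (13),
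$$\mathbb E[\Gamma\,\mathbf 1_{i\text{ good}}]\ge\theta-25J\theta^2=\frac1{100J}. \tag{14}$$

Given $\mathcal Q$, do the following for each cell $A$ of $\mathbf C_i$. Draw $N$ independent cells $y_1,\dots,y_N$ from the law $p_{i-1}$ associated with $A_i=A$. Open centroids at $\mu_A$ and at $\mu_A+\theta(\mu_{y_j}-\mu_A)$ for $j\in[N]$. In total this opens at most $K(N+1)\le m$ centroids.

Fix $z\in A$ and $t>0$, and take $Z_i=z$. Let $S$ be the set of values $y$ with $\Gamma(\mathcal Q,z,y)>t$ and $p_i(y)\le Np_{i-1}(y)$. Then $p_{i-1}(S)\ge p_i(S)/N$. Some sample lands in $S$ with probability at least
$$1-\big(1-p_i(S)/N\big)^N\ge1-e^{-p_i(S)}\ge p_i(S)/2 ,$$
and in that case $x_z$ saves more than $t$. Integrating over $t$, the expected saving of $x_z$ is at least
$$\tfrac12\,\mathbb E[\Gamma\,\mathbf 1_{i\text{ good}}\mid\mathcal Q,Z_i=z].$$

Average over $z$ and $\mathcal Q$. The cell means alone have expected cost $a$, so (14) gives
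$$\Phi_m\le a-\frac1{200J}<1-2\delta .$$
This contradicts (8). Hence (6) is false, and $\alpha(K,m)\le3-\delta^2$. ∎
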